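# Near-Exact Individual Preference Stability under Metric Induced Representation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is *individual preference (IP) stable* if every point is, on average, at least as close to its own cluster as to any other. Such clusterings need not exist, and deciding whether they do is NP-hard already for two clusters. The best known guarantee for general metrics is stability up to a large constant factor. We determine when this factor can be brought arbitrarily close to one. Our tool is the representation constraint of Gupta and Dukkipati, applied to the distance matrix itself. We show that every metric on $N$ points has a $K$-clustering that is stable up to a factor $1+O(\sqrt{2^K\ln N/N})$, once this error term is small, and we find it in $O(N\log N)$ time. The exponential dependence on $K$ is necessary: for small fixed $\epsilon$, the number of points that guarantees $(1+\epsilon)$-stability is $2^{\Theta(K)}$. It follows that IP stability has an approximation scheme for every fixed $K$. When $K$ is part of the input, we prove that it is NP-hard to approximate within a factor $1.02$.

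## 1 Introduction

Suppose a school divides its students into study groups using a measure of how much their interests differ. A student who is, on average, closer to another group than to her own has a reason to complain. Clusterings in which nobody has such a complaint are called IP stable [Kleindessner et al., 2020; Ahmadi et al., 2022]. They do not always exist, so one tolerates complaints up to a factor $\alpha$. Aamand et al. [2023] proved that a constant $\alpha$, equal to $240$ in their analysis, is always attainable. To our knowledge, two basic questions have remained open. Is a constant loss unavoidable on large data sets? Is any constant factor NP-hard to attain? We answer both.

**Informal problem description:** We are given $N$ points in a metric space and a number $K$. We seek exactly $K$ non-empty clusters with $\alpha$ as close to one as possible. Earlier algorithms try to keep similar points together. Gupta and Dukkipati [2022] proposed an individual level constraint with the opposite aim: every node should find its representatives in all clusters in the same proportion. If the metric plays the role of their representation graph, each point sees all clusters at the same average distance and has essentially nothing to gain by moving. The difficulty is that a few distant points can make this constraint infeasible, even approximately.

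**Contributions and results:** *First*, in Section 3.1, we formulate the representation constraint for a metric. We show that its $N$ conditions per cluster reduce to one condition with unbounded coefficients and $N$ conditions with bounded coefficients.

*Second*, in Section 3.2, we give an $O(N\log N)$ time algorithm that meets the unbounded condition by choosing the cluster sizes and the bounded ones by randomization. It attains $\alpha=1+O(\sqrt{2^K\ln N/N})$ with no assumption on the metric (Theorem 4.1). If fewer than $K$ points are exempted, $2^K$ improves to $K$ (Theorem 4.2).

*Third*, in Section 4.1, we construct metrics with exponentially many points in $K$ that have no $1.02$-stable $K$-clustering (Theorem 4.3). The threshold for near-exact stability is therefore $N=2^{\Theta(K)}$.

*Fourth*, the same construction shows that the factor $1.02$ is NP-hard to attain for general $K$, even if an exactly stable clustering exists (Theorem 4.4). For fixed $K$ we obtain an approximation scheme (Corollary 4.2).

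**Related work:** Ahmadi et al. [2022] proved that exact stability is NP-hard to decide for $K=2$, and that it is attainable on the line. They also obtained the factor $O(\log^2N/\epsilon)$ after discarding $\epsilon N$ points. Aamand et al. [2023] obtained a constant factor without discarding any. Mosenzon and Vakilian [2024] obtained the factor $O(\log N)$ by local search in $\tilde O(NK)$ time.

Gupta and Dukkipati [2022] use their constraint for fair spectral clustering and do not consider stability. We borrow its weighted form, as well as their device of imposing it on a low rank approximation of the matrix.

The closest argument to ours is due to Li et al. [2023], who obtain approximately envy-free partitions of a friendship graph by splitting all neighborhoods evenly; see also Shah and Viswanathan [2026]. Their guarantees are additive and rely on bounded edge weights, so they give no multiplicative bound for general metrics. Making clusters resemble one another is known as anticlustering [Späth, 1986]. Two of our tools are standard. Subtracting the distance to a central point is common in sampling arguments for $k$-median [Chen, 2009], and recursive halving of matched pairs comes from discrepancy theory [Matoušek, 1999].

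**Notation:** Let $(V,d)$ be a metric space with $|V|=N$, and let $2\le K\le N$. For $S\subseteq V$ and $g:V\to\mathbb R$, write $g(S)=\sum_{y\in S}g(y)$ and $\bar g(S)=g(S)/|S|$. Similarly, $\bar d(x,S)=|S|^{-1}\sum_{y\in S}d(x,y)$. A $K$-clustering is a partition of $V$ into exactly $K$ non-empty sets, and $C(x)$ is the cluster containing $x$. Running times count distance queries and arithmetic operations.

## 2 Individual preference stability

We recall the definition of Ahmadi et al. [2022]. A point $x$ is *$\alpha$-stable* if $C(x)=\{x\}$ or
$$
\bar d\big(x,C(x)\setminus\{x\}\big)\le\alpha\,\bar d(x,C)\qquad\text{for every cluster }C\ne C(x).
$$
A clustering is $\alpha$-stable if all points are.

A uniformly random partition can fail badly. Let $N-1$ points be at mutual distance $1$, and let one more point be at distance $M\gg N$ from all of them. The points that share a cluster with the outlier have average distance of order $KM/N$ to their own cluster and distance $1$ to the others. Here the outlier should be a singleton. However, a singleton attracts any point close to it, so outliers cannot always be isolated.

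## 3 Representation constraint and representation-aware stable clustering

### 3.1 Representation constraint

Gupta and Dukkipati [2022] express their constraint as $\mathbf R(\mathbf I-\frac1N\mathbf 1\mathbf 1^\intercal)\mathbf H=\mathbf 0$, where $\mathbf H$ is the normalized cluster membership matrix. For a real matrix $\mathbf R$, this says that each row has the same average over every cluster. We take $\mathbf R$ to be a distance matrix and allow a relative error.

**Definition 3.1 (Metric representation constraint).** A partition of $U\subseteq V$ is *$\eta$-representative* if, for every $x\in U$ and every part $C$,
$$
|\bar d(x,C)-\bar d(x,U)|\le\eta\,\bar d(x,U).
$$

**Lemma 3.1.** *Let $\eta<1$. Take an $\eta$-representative partition of $U$ into parts of size at least $s\ge2$, and make each point of $V\setminus U$ a singleton. If $x\in U$ satisfies*
$$
d(x,z)\ge\bar d(x,U)\qquad\text{for all }z\in V\setminus U,\tag{1}
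$$
*then $x$ is $\frac{1+\eta}{1-\eta}\cdot\frac{s}{s-1}$-stable.*

To handle unbounded distances we use a rank one approximation. Let $\rho(x)$ be the least radius of a closed ball around $x$ that contains more than $N/2$ points, and let $\rho^*=\min_x\rho(x)$. Call $o$ a *pivot* if $\rho(o)\le2\rho^*$. Given a pivot, the *weight* of a point $y$ is $w(y)=d(o,y)$. By the triangle inequality,
$$
d(x,y)=w(y)+w(x)\,g_x(y)\qquad\text{for some }g_x:V\to[-1,1].\tag{2}
$$

**Lemma 3.2.** *More than half of the points are pivots. If $o$ is a pivot and $|U|\ge3N/4$, then for all $x\in V$,*
$$
w(x)\le12\,\bar d(x,U)\qquad\text{and}\qquad\bar w(U)\le13\,\bar d(x,U).
$$

Thus the distance matrix is $\mathbf 1\mathbf w^\intercal$ plus a remainder whose entries are at most $12$ times the average of the corresponding row of distances. Only the single function $w$ needs special treatment. Both lemmas are proved in Appendix B.

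### 3.2 Representation-aware stable clustering (RepIP)

The algorithm isolates the heaviest points only where a gap in the weights makes this safe. It distributes the remaining heavy points, called *anchors*, among the other clusters. Each of these clusters then receives a share of the light points equal to its share of the anchor weight.

---

**Algorithm 1: RepIP**

**Input:** metric $(V,d)$ and number of clusters $K$.

1. Sample $\lceil2\log_2N\rceil$ points independently and uniformly. Let $o$ be one with the least $\rho$.
2. Order the points $v_1,\dots,v_N$ so that their weights satisfy $w_1\ge\dots\ge w_N$. Write $U_i=\{v_{i+1},\dots,v_N\}$.
3. Let $t$ be the largest index in $\{1,\dots,K-1\}$ with $w_t\ge2w_{t+1}+\bar w(U_t)$, or $t=0$ if there is none. Set $p^*=2^{-K}/4$.
4. Set $U=U_t$, $L=K-t$, $\delta=\sqrt{\ln N/(p^*N)}$ and $b=\bar w(U)/\delta$.
5. Let $A$ consist of $v_{t+1},\dots,v_K$ and all points of $U$ with weight above $b$. Deal $A$ cyclically, in the order of Step 2, into $A_1,\dots,A_L$. Set $p_j=w(A_j)/w(A)$.
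6. Divide $[0,1)$ into half-open intervals $I_1,\dots,I_L$ of lengths $p_1,\dots,p_L$. Compute $\xi=\mathrm{Halve}(U\setminus A)$.

**Return:** the singletons $\{v_1\},\dots,\{v_t\}$ and the clusters $C_j=A_j\cup\xi^{-1}(I_j)$ for $j=1,\dots,L$.

---

The subroutine $\mathrm{Halve}(P)$ starts with all of $P$ in the cell $[0,1)$ and performs $\lceil\log_2|P|\rceil$ rounds. In a round, the points of each cell are listed by decreasing weight and paired consecutively. An odd last point is paired with a dummy. For each pair, a fair coin sends one member to the left half of the cell and the other to the right half, and dummies are then discarded. Finally, $\xi(y)$ is the left endpoint of the cell containing $y$.

**Remark 1 (Cluster sizes).** The shares $p_j$ may differ by a factor exponential in $K$. Equal sizes cannot be required: for the example in Section 2, they give an unbounded $\alpha$.

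**Remark 2 (Computational complexity).** Each value $\rho(x)$ takes $O(N)$ time by selection. The points are sorted once, and each round of Halve takes $O(N)$ time. The total is $O(N\log N)$.

**Remark 3 (Relaxed RepIP).** In the variant RepIP (relaxed), Step 3 instead lets $t$ be the number of points of weight above $4w_K$ and sets $p^*=1/(5K)$.

## 4 Analysis

We first describe the instances behind our lower bounds and then state the results.

### 4.1 Cascade metrics

**Definition 4.1 (Cascade metric).** Let $G$ be a graph with vertex set $F$ and maximum degree at most $3$. Let $m$ and $n_0$ be positive integers, and put $q=2m+|F|$ and $s_i=1.1^{\,m+1-i}$. For $i\le m$, *level $i$* consists of two points $z_i$ and $y_i$. Level $m+1$ is $F$. The points $z_1,\dots,z_m$ and the points of $F$ are called *major*. Add a point $o$ and the following edges.

| Edge | Length |
|---|---|
| $o$ to each major point of level $i$ | $17s_i$ |
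| $o$ to $y_i$ | $10s_i$ |
| $y_i$ to $z_i$ | $9s_i$ |
| $y_i$ to each major point of level $i+1$ | $12s_i$ |
| $z_i$ to each major point of level $i+1$ | $18s_i$ |
| each edge of $G$ | $16$ |

Take the shortest path metric, and replace $o$ by $n_0$ copies, called *hub points*, at mutual distance $\gamma=1/(1000q)$. The resulting metric has $N=n_0+q$ points.

The construction leaves a stable clustering two options. If $z_1$ shares a cluster with hub points, then every cluster needs a distant point, and there are only $O(\log N)$ of these. Otherwise $z_1$ draws $y_1$ away from the hub, $y_1$ draws $z_2$ away, and so on down to $F$. This uses at least one cluster per level.

### 4.2 Stability results

In the first two theorems, $c$ is a sufficiently large absolute constant.

**Theorem 4.1 (Stability of RepIP).** *Let $(V,d)$ be any metric space with $N\ge c\,2^K\ln N$. With probability at least $1-1/N$, RepIP returns an $\alpha$-stable $K$-clustering with*
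$$
\alpha\le1+c\sqrt{\frac{2^K\ln N}{N}}.
$$

**Theorem 4.2 (Stability of relaxed RepIP).** *Let $(V,d)$ be any metric space with $N\ge cK\ln N$. With probability at least $1-1/N$, RepIP (relaxed) returns a $K$-clustering in which fewer than $K$ points fail to be $\big(1+c\sqrt{K\ln N/N}\big)$-stable.*

**Theorem 4.3 (Exponentially large unstable instances).** *For all sufficiently large $K$ and every integer $N$ with $16000K^3\le N\le1.04^K$, some metric on $N$ points has no $1.02$-stable $K$-clustering.*

**Theorem 4.4 (Hardness of approximation).** *Given a metric and $K$, it is NP-hard to distinguish between the case that a $1$-stable $K$-clustering exists and the case that no $1.02$-stable $K$-clustering exists.*

The proofs are in Appendix A.

### 4.3 Discussion

For $0<\epsilon\le1$, let $N_0(K,\epsilon)$ be the least number such that every metric on at least $N_0(K,\epsilon)$ points has a $(1+\epsilon)$-stable $K$-clustering. Theorems 4.1 and 4.3 give the following.

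**Corollary 4.1 (Threshold for near-exact stability).** *We have $N_0(K,\epsilon)=O\big(2^K(K+\ln(1/\epsilon))/\epsilon^2\big)$. For every fixed $\epsilon\le0.02$, we have $N_0(K,\epsilon)=2^{\Theta(K)}$ as $K\to\infty$.*

Above this upper bound we run RepIP. Below it we try all $K^N$ assignments.

**Corollary 4.2 (Approximation scheme).** *Let $\alpha^*$ be the least $\alpha\ge1$ for which a given metric has an $\alpha$-stable $K$-clustering. A $(1+\epsilon)\alpha^*$-stable $K$-clustering can be found, with probability at least $1-1/N$, in time $O(N\log N)+f(K,\epsilon)$ for a computable function $f$.*

By Theorem 4.4, the dependence on $K$ cannot be made polynomial unless $\mathrm{NP}=\mathrm{RP}$. By Theorem 4.3, the exceptional points in Theorem 4.2 cannot be eliminated.

The large clusters returned by RepIP are interleaved rather than separated. For fixed $K$, every sufficiently large data set therefore has a nearly stable clustering, whether or not it has any cluster structure. A factor slightly above one certifies fairness to individuals, but it does not certify clustering quality.

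## 5 Conclusion

Applied to the distance matrix, the representation constraint yields IP stability up to a factor $1+o(1)$ in every metric when $K$ is fixed. The number of points needed is exponential in $K$, and for unrestricted $K$ a constant factor is NP-hard. We have not determined **(i)** the base of the exponential, which lies between $1.04$ and $2$, **(ii)** the optimal rate in $N$, or **(iii)** the best constant valid for all $N$ and $K$, which lies between $1.02$ and the constant of Aamand et al. [2023].

## A Proof of Theorems 4.1–4.4

For the upper bounds we show that no share $p_j$ is too small, that each cluster receives nearly its share of every function in (2), and that condition (1) holds. For the lower bounds we determine when a cascade metric has a stable clustering. The lemmas stated here are proved in Appendix B.

### A.1 Proof of Theorems 4.1 and 4.2

Take $c$ large enough that, under either hypothesis, $\delta\le10^{-3}$ and $N\ge4K$. Under the hypothesis of Theorem 4.1 we may also assume $N\ge K^2+K$.

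**Lemma A.1.** *In both variants of the algorithm, $p_j\ge p^*$ for all $j$.*

**Lemma A.2.** *Let $P\subseteq V$ be non-empty with weights in $[0,b]$, let $I=[a,a+p)\subseteq[0,1)$, and let $S=\xi^{-1}(I)$, where $\xi=\mathrm{Halve}(P)$. Then, always,*
$$
|w(S)-p\,w(P)|\le b(\log_2N+3).
$$
*For each fixed $g:P\to[-1,1]$, with probability at least $1-2N^{-4}$,*
$$
|g(S)-p\,g(P)|\le12\sqrt{p|P|\ln N}+2.
$$

By Lemma 3.2, Step 1 finds a pivot with probability at least $1-N^{-2}$. Fix such an outcome. Steps 2–5 are then determined. Put $n=|U|\ge3N/4$ and $\mu=\bar w(U)$. Lemma A.1 gives
$$
1\le\ln N=\delta^2p^*N\le2\delta^2p_jn\le\delta p_jn.\tag{3}
$$

*Anchors.* Since $w(A_j)=p_jw(A)\le p_jn\mu$, the set $A_j$ has at most $p_jn\mu/b=\delta p_jn$ points of weight above $b$. It has at most one other point. By (3), $|A_j|\le2\delta p_jn$. Summing over $j$ gives $|A|\le2\delta n$.

*Shares.* Apply Lemma A.2 to $P=U\setminus A$, to each interval $I_j$, and to each $g\in\{1\}\cup\{g_x:x\in U\}$. All the estimates hold together with probability at least $1-2K(N+1)N^{-4}\ge1-N^{-2}$. The total failure probability is at most $2N^{-2}\le1/N$. On the good event, (3) gives, for each such $g$,
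$$
|g(C_j)-p_jg(U)|\le12\sqrt{p_jn\ln N}+2+|A_j|+p_j|A|\le23\,\delta p_jn.\tag{4}
$$
For the function $w$ the anchors contribute no error, because $w(A_j)=p_jw(A)$. Hence
$$
|w(C_j)-p_jw(U)|\le\frac{\mu}{\delta}\cdot3\ln N\le6\,\delta p_jn\mu.\tag{5}
$$

*Representation.* Combining (2), (4), (5) and Lemma 3.2, we get for every $x\in U$,
$$
\Big|\sum_{y\in C_j}d(x,y)-p_jn\,\bar d(x,U)\Big|\le\delta p_jn\big(6\mu+23w(x)\big)\le354\,\delta p_jn\,\bar d(x,U).
$$
Taking $g=1$ in (4) gives $\big||C_j|-p_jn\big|\le23\delta p_jn$. Since $(354+23)/(1-23\delta)\le400$, the clusters $C_1,\dots,C_L$ form a $400\delta$-representative partition of $U$. By (3), each has at least $1/(4\delta^2)$ points. Lemma 3.1 now shows that every $x\in U$ satisfying (1) is $(1+O(\delta))$-stable.

*Singletons.* Condition (1) is vacuous if $t=0$. Otherwise, let $z\notin U$. For RepIP, every $x\in U$ satisfies
$$
\bar d(x,U)\le w(x)+\mu\le w_{t+1}+\mu\le w_t-w_{t+1}\le w(z)-w(x)\le d(x,z).
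$$
This proves Theorem 4.1.

For RepIP (relaxed), all weights in $U$ are at most $4w_K$, and fewer than $K$ of them exceed $w_K$. Thus $\mu\le w_K+3w_KK/(N-K)\le2w_K$. For $x=v_i$ with $i\ge K$,
$$
\bar d(x,U)\le w(x)+\mu\le3w_K\le w(z)-w(x)\le d(x,z).
$$
Only $v_{t+1},\dots,v_{K-1}$ can violate (1). This proves Theorem 4.2. ∎

### A.2 Proof of Theorems 4.3 and 4.4

Let $\theta(G)$ be the least number of cliques that partition $F$.

**Lemma A.3.** *Consider a cascade metric with*
$$
n_0\ge2000q^3\qquad\text{and}\qquad1.02N\le1.1^{\,m/2-1}.\tag{6}
$$
*Let $K=m+1+h$, where $1\le h\le|F|$. If $\theta(G)\le h$, there is a $1$-stable $K$-clustering. If $\theta(G)>h$, there is no $1.02$-stable $K$-clustering.*

For Theorem 4.3, let $G$ consist of two isolated vertices, and take $h=1$, $m=K-2$ and $n_0=N-q$. Then $q=2K-2$, so $N\ge16000K^3$ gives the first condition in (6). The second holds for large $K$ because $N\le1.04^K$ and $1.04<\sqrt{1.1}$. Since $\theta(G)=2>h$, the theorem follows.

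For Theorem 4.4, we use the fact that deciding whether $\theta(G)\le h$ is NP-complete for cubic graphs $G$ [Cerioli et al., 2008]. Given $G$ and $1\le h\le|F|$, take $m=|F|+m_0$ and $n_0=2000q^3$. Since $q\le3m$, condition (6) holds if $m_0$ is a large enough absolute constant. The metric has polynomially many points and rational distances of polynomial bit length. Lemma A.3 therefore gives a polynomial time reduction. ∎

## B Proof of technical lemmas

### B.1 Proof of Lemma 3.1

We have
$$
\bar d\big(x,C(x)\setminus\{x\}\big)=\frac{|C(x)|}{|C(x)|-1}\,\bar d(x,C(x))\le\frac{s}{s-1}(1+\eta)\,\bar d(x,U).
$$
Every other cluster is at average distance at least $(1-\eta)\bar d(x,U)$ from $x$, by Definition 3.1 or by (1). ∎

### B.2 Proof of Lemma 3.2

Some ball of radius $\rho^*$ contains more than $N/2$ points. Each of these points is a pivot by the triangle inequality.

Fix $x$. At least $N/2$ points are at distance at least $\rho^*$ from $x$, and at least $N/4$ of them lie in $U$. Hence $\rho^*\le4\bar d(x,U)$. Likewise, at least $N/4$ points of $U$ have weight at most $2\rho^*$, so $w(x)-2\rho^*\le4\bar d(x,U)$. Together these give $w(x)\le12\bar d(x,U)$. Averaging $w(y)\le w(x)+d(x,y)$ over $y\in U$ gives the second inequality. ∎

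### B.3 Proof of Lemma A.1

Since $K<N$, we have $w_K>0$. Let $a_1\ge a_2\ge\cdots$ be the anchor weights, so $a_j=w_{t+j}$ for $j\le L$. The set $A_j$ receives $a_j,a_{j+L},\dots$. Thus $A_L$ is the lightest of these sets, and $w(A_L)\ge w_K$. As $a_{j+rL}\le a_{rL}$ for $r\ge1$, we also have $w(A_j)\le a_j+w(A_L)$. Therefore
$$
\frac1{p_j}\le\frac{w(A)}{w(A_L)}\le L+\frac1{w_K}\sum_{i=t+1}^Kw_i.\tag{7}
$$
For RepIP (relaxed), the right side is at most $5K$.

For RepIP, let $t<i<K$. The choice of $t$ gives $w_i<2w_{i+1}+\bar w(U_i)$. Moreover,
$$
\bar w(U_i)\le w_K+\frac{K}{N-K}\,w_{i+1}\le w_K+\frac{w_{i+1}}{K}.
$$
Hence $w_i+w_K\le(2+1/K)(w_{i+1}+w_K)$. Iterating gives $w_i\le2\sqrt e\,2^{K-i}w_K$ for $t<i\le K$. The right side of (7) is thus at most $K+2\sqrt e\,2^K\le4\cdot2^K$. ∎

### B.4 Proof of Lemma A.2

Let $r=\lceil\log_2|P|\rceil$, and let $J_i(y)$ be the cell of $y$ after $i$ rounds. For a cell $J$, put $\phi(J)=|I\cap J|/|J|$. For any function $g$ on $P$, taken to be zero on dummies, define
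$$
M_i=\sum_{y\in P}g(y)\,\phi(J_i(y)).
$$
Then $M_0=p\,g(P)$. After $i$ rounds each cell holds at most $\lceil|P|/2^i\rceil$ points, so each final cell holds at most one. At most two final cells have $0<\phi<1$. Hence
$$
|M_r-g(S)|\le2\max|g|.\tag{8}
$$

Suppose round $i$ splits $J$ into $J'$ and $J''$, and put $\tau_J=\phi(J')-\phi(J'')$. Then $|\tau_J|\le\min(1,2^ip)$. Also $\tau_J=0$ unless an endpoint of $I$ lies in the interior of $J$, which happens for at most two cells per round. Since $\phi(J)$ is the mean of $\phi(J')$ and $\phi(J'')$, a pair $(y,y')$ in $J$ contributes
$$
\pm\tfrac12\,\tau_J\big(g(y)-g(y')\big)
$$
to $M_i-M_{i-1}$, with the sign determined by its coin.

For $g=w$, the differences $|w(y)-w(y')|$ within a cell sum to at most $b$, because the points are paired in sorted order. Thus $|M_i-M_{i-1}|\le b$. Together with (8), this proves the first claim.

For $|g|\le1$, reveal the coins one at a time, round by round. Their contributions are martingale differences bounded by $|\tau_J|$. In round $i\le r$, a cell has at most $\lceil|P|/2^i\rceil\le2|P|/2^i$ pairs, since $2^i<2|P|$. The squares of these bounds sum to at most
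$$
4|P|\sum_{i\ge1}2^{-i}\min(1,2^ip)^2\le16\,p|P|.
$$
By Azuma's inequality, $|M_r-M_0|>12\sqrt{p|P|\ln N}$ has probability at most $2N^{-144/32}\le2N^{-4}$. Together with (8), this proves the second claim. ∎

### B.5 Proof of Lemma A.3

Let $w(u)$ be the length of the edge from $o$ to $u$, and let $w=0$ on hub points. Along every edge in Definition 4.1, $w$ changes by at most the length of that edge. Hence $w(u)$ is the distance from $u$ to each hub point, and
$$
|w(u)-w(v)|\le d(u,v)\le w(u)+w(v)
$$
unless both points are in the hub. Inspecting the edges gives the following lower bounds on the lengths of paths that avoid $o$.

- **(a)** From $y_i$: $9s_i$ to $z_i$, and $12s_i$ to any other point.
- **(b)** From $z_i$: $9s_i$ to $y_i$, $13.2s_i$ to $y_{i-1}$, and $18s_i$ to any other point.
- **(c)** From $v\in F$: $13.2$ to $y_m$, $16$ to a neighbor in $G$, $26.4$ to any other point of $F$, and $19.8$ to any remaining point.

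**The case $\theta(G)\le h$.** Take as clusters the hub, the $m$ pairs $\{y_i,z_i\}$, and exactly $h$ cliques partitioning $F$. Each hub point, each $y_i$ and each $z_i$ shares its cluster only with nearest neighbors, so it is $1$-stable. A non-singleton point of $F$ is at average distance $16$ from the rest of its clique. By (c), its average distance is at least $16$ to any other clique and at least $(13.2+19.8)/2=16.5$ to any pair. Paths through $o$ have length at least $28$ and do not affect these bounds. Its distance to the hub is $17$. Hence the clustering is $1$-stable.

**Content sets.** Call a set $C$ of at least two non-hub points *content* if $\bar d(u,C\setminus\{u\})\le1.04\,w(u)$ for all $u\in C$. We claim that every content set is a pair $\{y_i,z_i\}$ or a clique of $G$.

Let $v$ be a lightest member of $C$. A path through $o$ from $v$ to another member has length at least $2w(v)$. By (a)–(c), the sum
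$$
\sum_{u\in C\setminus\{v\}}\max\big(0,\;1.04\,w(v)-d(v,u)\big)
$$
is at most $1.4s_i$ if $v=y_i$, at most $(8.68+4.48)s_i$ if $v=z_i$, and at most $4.48+3\cdot1.68$ if $v\in F$. In each case it is at most $0.8\,w(v)$. As $C$ is content, every $u\in C$ then satisfies $d(v,u)\le1.84\,w(v)$, and so $w(u)\le2.84\,w(v)$.

A path through $o$ from any member $u$ to another member therefore has length at least $1.35\,w(u)$. Consequently (a) and (b) bound the actual distances within $C$. So does (c) for two points of $F$, since a path between them through $o$ has length at least $34$. There are three cases.

- If $y_i\in C$ and $C\ne\{y_i,z_i\}$, then the average distance of $y_i$ to the other members is at least $10.5s_i>1.04\,w(y_i)$.
- If $C$ contains some $z_i$ but no $y_j$, then the average for $z_i$ is at least $18s_i>1.04\,w(z_i)$.
- If $C\subseteq F$ is not a clique, then some member has a non-neighbor in $C$ and at most three neighbors. Its average is at least $(3\cdot16+26.4)/4=18.6>1.04\cdot17$.

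Each case contradicts the definition, which proves the claim.

**The converse.** Fix a $1.02$-stable $K$-clustering. We show that $\theta(G)\le h$. Call a cluster *central* if it contains a hub point. Note that $m<K\le q$.

*Step 1: $z_1$ is not in a central cluster.* Otherwise, a hub point in $C(z_1)$ has average distance at least $17s_1/N$ to the rest of its cluster. By stability and (6), every cluster then contains a point whose distance from this hub point is at least
$$
\frac{17s_1}{1.02N}\ge17\cdot1.1^{\,m/2+1}.
$$
Such points lie in levels $i\le m/2$, so there are at most $m$ of them. This contradicts $K>m$.

*Step 2: central clusters contain only hub points.* Order the non-hub points as $z_1,y_1,\dots,z_m,y_m$, followed by $F$. Suppose $x$ is the first one that lies in a central cluster. By Step 1, $x\ne z_1$. If $x=y_i$, put $x'=z_i$. If $x$ is a major point of level $i+1$, put $x'=y_i$. In both cases $C(x')$ is not central, and $w(x)\ge w(x')/2$.

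Put $\nu=w(x')/(1000q)$, and note that $\gamma\le\nu$. Let $B$ be a cluster with at least $n_0/q$ hub points. Every non-hub point of $B$ has level at least $i$, and hence weight at most $17s_i\le2w(x')$. Therefore $\bar w(B)\le2q^2w(x')/n_0\le\nu$. It follows that
$$
\bar d(u,B)\le w(u)+\nu\ \text{ for non-hub }u,\qquad\bar d(u,B)\le2\nu\ \text{ for hub }u.\tag{9}
$$

Suppose $|C(x')|\ge2$, and let $u\in C(x')$. By stability and (9), the average distance of $u$ to the rest of its cluster is at most $1.02(w(u)+\nu)$. This cluster has at most $q$ points, so
$$
w(x')-w(u)\le d(u,x')\le1.02\,q\,(w(u)+\nu).
$$
Hence $w(x')\le3q\,w(u)$, that is, $\nu\le0.003\,w(u)$. Since $1.02\cdot1.003<1.04$, the set $C(x')$ is content. Thus $C(x')\subseteq\{y_i,z_i\}$, whether or not it is a singleton.

If $x=y_i$, then $C(x')=\{z_i\}$ and $\bar d(x,C(x'))\le0.9\,w(x)$. Otherwise $\bar d(x,C(x'))\le15s_i$, while $w(x)=17s_i/1.1$. In both cases,
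$$
1.02\,\bar d(x,C(x'))\le0.99\,w(x).\tag{10}
$$

Next we show that $|C(x)|\ge200q$. This is clear if $C(x)=B$. Otherwise, stability of a hub point in $C(x)$ and (9) give $w(x)/|C(x)|\le2.04\,\nu$, which implies the bound because $w(x)\ge w(x')/2$. At most $q$ members of $C(x)$ lie outside the hub, so
$$
\bar d\big(x,C(x)\setminus\{x\}\big)\ge0.995\,w(x).
$$
Together with (10), this contradicts the stability of $x$.

*Step 3: counting clusters.* By Step 2, some cluster consists only of hub points, and each non-hub point $u$ is at average distance $w(u)$ from it. Every non-central cluster is therefore a singleton or a content set. Levels $1,\dots,m$ use at least $m$ clusters, and $F$ uses at least $\theta(G)$ further clusters. Hence $K\ge1+m+\theta(G)$, which means $\theta(G)\le h$. ∎
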